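# Pruning for the WL Test: Polylogarithmic Parallel Time with Identical Expressiveness on Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

The Weisfeiler-Lehman (WL) test, which governs the expressive power of message passing graph neural networks (GNNs), may need linearly many sequential rounds. Pruned GNNs aim at the same outcome in far fewer steps, but on general graphs polylogarithmic parallel time is out of reach unless P = NC. We achieve it on bounded treewidth by pruning candidate runs of the test instead of its layers. We prove that 1) On labeled directed graphs of any fixed treewidth, the colorings of all rounds can be computed exactly in $\mathsf{AC}^2$, with either sum or max aggregation. The max case places bisimilarity on bounded treewidth in NC, answering an open question of Ganardi, Göller and Lohrey. 2) With sum aggregation and fixed $K$, the same bound holds on these graphs for the $K$-Hop and $K$-Path tests and their pruned versions. 3) With max aggregation, the pruned 2-Hop test is P-complete already on labeled directed graphs of treewidth at most three.

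## 1. Introduction

A message passing GNN with $L$ injective layers separates the same nodes as $L$ rounds of the WL test (Xu et al., 2019; Morris et al., 2019). Each round waits for the previous one, and a graph with $n$ nodes can require $n-1$ rounds (Kiefer & McKay, 2020). Ma et al. (2025) asked how much of this computation is redundant. They proposed pruned $K$-Hop and $K$-Path frameworks, and a pruned WL test that doubles its walk length at every layer. Their Theorem 4.1 states that logarithmically many such layers match the WL test.

We do not use that statement. The doubling test runs in NC, whereas WL equivalence is P-complete (Grohe, 1999), so the statement can hold for all graphs only if P = NC. The question behind it remains: on which graphs can the rounds be shortcut without changing the outcome?

Graphs of bounded treewidth are the natural candidates, and typical molecular graphs are among them. Their *isomorphism* problem has fast parallel algorithms (Grohe & Verbitsky, 2006), but these do not reveal which non-isomorphic graphs the WL test confuses. With max aggregation the test computes bisimilarity. Ganardi et al. (2018) left open whether bisimilarity on bounded treewidth is in NC. Their upper bound was P even for bounded pathwidth, where they proved the related simulation problem P-complete.

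We give one algorithm for both problems. It rests on two observations.

(1) A separator node can influence a subgraph in every round, yet its entire influence is described by $O(\log(nL))$ bits. A subgraph with a small boundary therefore admits only polynomially many runs of the test.

(2) If the colors in two subgraphs are already sorted, their runs can be merged through graph reachability, for all rounds at once.

A linear algebra argument extends the method from small separators to cuts of small rank, which covers the multi-hop frameworks with sum aggregation. This extension uses subtraction, and we show that it fails for max aggregation unless P = NC.

## 2. Preliminaries

### 2.1. Notations

A graph $G=(V,E)$ is directed and has $n\ge2$ nodes, each with an integer label. An undirected edge counts as two arcs. Treewidth refers to the underlying undirected graph. We write $[m,n]=\{m,\dots,n\}$ and $[n]=[1,n]$.

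The adjacency matrix is $A$. The entry $P_j(u,v)$ counts the simple paths of length $j$ from $u$ to $v$. The entry $O_j(u,v)$ is 1 if the distance from $u$ to $v$ is $j$, and 0 otherwise.

A *vector* is a function $a$ on $V$. Under **sum aggregation** its values are integers and $a(C)=\sum_{x\in C}a(x)$. Under **max aggregation** its values lie in $\{0,1\}$ and $a(C)=\max_{x\in C}a(x)$. For a matrix $M$, the notation $M(u,C)$ applies this convention to row $u$.

### 2.2. Parallel Computation

The class $\mathsf{AC}^i$ consists of the functions computed by logspace-uniform circuits of polynomial size, unbounded fan-in and depth $O(\log^i s)$, where $s$ is the input size. This corresponds to time $O(\log^i s)$ on a concurrent-write parallel machine with polynomially many processors. The union of these classes is NC. Directed reachability and all logspace computations, including sorting and integer arithmetic, are in $\mathsf{AC}^1$.

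**Fact 2.1** (Elberfeld et al., 2010). *Fix $w$. Given a graph of treewidth at most $w$, one can compute in logspace a tree decomposition whose bags have size bounded in terms of $w$ and whose tree is rooted, binary and of height $O(\log n)$.*

### 2.3. Graph Neural Networks and Their Tests

A *test* is given by matrices $M_1,\dots,M_L$ and an aggregation. Put $u\sim_0v$ if $u$ and $v$ have the same label. For $t\in[L]$, put $u\sim_t v$ if

$$u\sim_{t-1}v\quad\text{and}\quad M_t(u,C)=M_t(v,C)\ \text{ for every class } C \text{ of }\sim_{t-1}. \tag{1}$$

To *compute* the test is to output all of $\sim_0,\dots,\sim_L$, where $L$ is given in unary. Two graphs are compared by running the test on their disjoint union.

**Message Passing.** The WL test has $M_t=A$ and sum aggregation. With max aggregation, a node sees the set of its successors' colors instead of the multiset. Both versions are stable by round $n$, and the stable relation of the max version is *bisimilarity*.

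**$K$-Hop and $K$-Path.** With sum aggregation and $N=n^K+1$, these tests use

$$M_t=\sum_{j\in J_t}N^jO_j\qquad\text{and}\qquad M_t=\sum_{j\in J_t}N^jP_j, \tag{2}$$

respectively. The base-$N$ digits of $M_t(u,C)$ record each length $j$ separately. The original tests have $J_t=[K]$. The pruned tests of Ma et al. (2025) have $J_t=[\min(t,K),K]$.

**Walks.** The $a_t$-walk test uses $M_t=A^{a_t}$.

## 3. Pruned History Framework

This section presents the algorithm in an abstract form. All proofs are in Appendix B.

### 3.1. Histories

A *ranking* $\preceq$ of a set is a partition into linearly ordered classes. Elements of the same class are *tied*. For vectors $a,b$ supported on the ranked set, let $\operatorname{lex}_{\preceq}(a,b)$ be the sign of $a(C)-b(C)$ at the first class $C$ where these values differ. It is $0$ if there is no such class. Restricting the ranking to a set that contains both supports does not change this sign.

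A *history* on $Y\subseteq V$ is a sequence $(\preceq_0,\dots,\preceq_L)$ of rankings of $Y$ in which $u\prec_{t-1}v$ implies $u\prec_t v$. We write $c_t(u,v)=-1,0,1$ according as $u$ is below, tied with or above $v$ in round $t$.

The *true history* $H^*$ on $V$ starts with the order of the labels. In round $t$, it compares nodes that were tied in round $t-1$ by

$$c_t(u,v)=\operatorname{lex}_{\preceq_{t-1}}\big(M_t(u,\cdot),\,M_t(v,\cdot)\big). \tag{3}$$

Its classes in round $t$ are those of $\sim_t$. It therefore suffices to compute $H^*$.

In any history, a node stays tied with some other node until a certain round, and afterwards sits next to that node's class. The first lemma makes this precise. Throughout, let $q=2n(L+2)$.

**Lemma 3.1.** *Let $z\notin Y$. There are at most $q$ tags $\theta$ and a logspace map $\operatorname{ins}$ with the following property. Every history on $Y\cup\{z\}$ has a tag $\theta$ such that, for all $t\in[0,L]$,*

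$$\preceq_t\;=\;\operatorname{ins}(\theta,\,t,\,{\preceq_t}|_Y).$$

### 3.2. Local Rules

**Definition 3.2.** Let $B$ be the disjoint union of $B_1$ and $B_2$. A *rule* for $(B_1,B_2)$ consists of a *boundary* $Z\subseteq V$ and vectors $a_{tuv},b_{tuv}$ supported on $B\cup Z$, for all $t\in[L]$ and $u,v\in B\setminus Z$. When $u\in B_1$ and $v\in B_2$, we require $a_{tuv}$ to be supported on $B_1\cup Z$ and $b_{tuv}$ on $B_2\cup Z$.

A history on $B\cup Z$ *obeys* the rule if it starts with the order of the labels and

$$c_t(u,v)=\operatorname{lex}_{\preceq_{t-1}}(a_{tuv},b_{tuv})$$

whenever $u,v\in B\setminus Z$ are tied in round $t-1$. The rule is *valid* if the restriction of $H^*$ obeys it.

After round 0, a rule prescribes no comparison that involves a boundary node. Nevertheless, few histories obey it.

**Lemma 3.3.** *At most $q^{|Z|}$ histories obey a given rule.*

**Lemma 3.4.** *There is an $\mathsf{AC}^1$ procedure $\operatorname{Merge}$ that takes a rule and histories $H_i$ on $B_i\cup Z$, for $i=1,2$, and returns a table of comparisons. If $H_1$ and $H_2$ are restrictions of a history $H$ that obeys the rule, then this table is $H$.*

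### 3.3. The Pruning Algorithm

A *layout* is a rooted binary tree of nonempty subsets of $V$. Its root is $V$, its leaves are singletons, and each inner set is the disjoint union of its two children.

---

**Algorithm 1** History Pruning

**Input:** a test, a layout, and a list of rules for every inner set.

1. For each leaf $B$, let $\mathcal L(B)$ contain its unique history.
2. Process the inner sets from the bottom up, one level at a time. For $B$ with children $B_1,B_2$, do the following in parallel for every listed rule and all $H_1\in\mathcal L(B_1)$, $H_2\in\mathcal L(B_2)$.
   - **Extend** each $H_i$ to a history on $B_i\cup Z$ in all possible ways, using tags.
   - **Merge** every pair of extensions.
   - **Prune** every resulting table that is not a history obeying the rule.
   - **Store** the restrictions of the survivors to $B$ in $\mathcal L(B)$, without duplicates.
3. Output the member of $\mathcal L(V)$ that satisfies (3).

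---

**Proposition 3.5.** *Fix $k$. Suppose that the layout has height $O(\log n)$, all boundaries have size at most $k$, and every inner set has a valid rule in its list. Then Algorithm 1 outputs $H^*$ and can be implemented in $\mathsf{AC}^2$.*

## 4. Exact Expressiveness in Polylogarithmic Parallel Time

It remains to construct layouts and rules. We first use separators and then cuts of small rank.

### 4.1. The Message Passing Framework

**Lemma 4.1.** *For each fixed $w$ there is a constant $k$ with the following property. Given a graph of treewidth at most $w$, one can compute in logspace a layout of height $O(\log n)$ and, for every inner set $B=B_1\cup B_2$, a set $Z_B$ of at most $k$ nodes. For $i=1,2$, every in-neighbor or out-neighbor of a node of $B_i\setminus Z_B$ lies in $B_i\cup Z_B$.*

With $Z_B$ as the boundary, equation (3) is itself a rule. This gives our main result.

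**Theorem 4.2.** *Fix $w$. Given a graph of treewidth at most $w$ and a test whose matrices vanish outside its arcs, the test can be computed in $\mathsf{AC}^2$. This holds for max aggregation, and for sum aggregation with entries written in binary.*

**Corollary 4.3.** *On inputs of any fixed treewidth, the following are computable in $\mathsf{AC}^2$:*

1. *WL equivalence of nodes or graphs, after a given number of rounds or at stability;*
2. *bisimilarity in graphs with node and edge labels;*
3. *probabilistic bisimilarity in labeled Markov chains with rational transition probabilities.*

Item 2 answers the question of Ganardi et al. (2018).

### 4.2. The $K$-Hop and $K$-Path Frameworks

Theorem 4.2 does not apply directly to multi-hop aggregation. Even in a star, $O_2$ joins all the leaves into a clique. What remains small is a rank.

For $u\in B$, let

$$e_B(u)=\big(M_t(u,x)\big)_{t\in[L],\ x\notin B}.$$

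The *cut-rank* of $B$ is the dimension of the rational span of these rows. If it is small, the influence of all outside nodes can be replaced by that of a few nodes. Their identity depends on the run of the test, so the algorithm tries every choice.

**Theorem 4.4.** *Fix $r$ and $\gamma$. Suppose we are given a test with sum aggregation and entries of absolute value at most $n^\gamma$, together with a layout of height $O(\log n)$ whose inner sets have cut-rank at most $r$. Then the test can be computed in $\mathsf{AC}^2$.*

**Theorem 4.5.** *Fix $w$ and $K$. With sum aggregation, the following can be computed in $\mathsf{AC}^2$:*

1. *on graphs of treewidth at most $w$, the $K$-Hop and $K$-Path tests, their pruned versions, and every $a_t$-walk test with all $a_t\in[K]$;*
2. *the WL test on undirected graphs given with a rank decomposition of width at most $w$.*

### 4.3. Multi-Hop Max Aggregation Is P-Complete

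Consider the pruned 2-Hop test with max aggregation. In round 1, a node sees the sets of colors at distances one and two, separately. In later rounds it sees only the set at distance two.

**Theorem 4.6.** *Deciding whether this test ever separates two given nodes is P-complete under logspace reductions, even on labeled directed graphs of treewidth at most three.*

Thus the restriction to sums in Theorem 4.5(1) cannot be dropped unless P = NC.

## 5. Time and Space Complexity

Suppose each inner set has at most $\rho$ rules. Every list in Algorithm 1 then holds at most $\rho q^k$ histories. Each inner set generates at most $\rho^3q^{4k}$ candidates, and each merge solves reachability on at most $(L+1)n^2$ states.

For the WL, $K$-Hop and $K$-Path tests and their pruned versions, rounds beyond $n+K$ change nothing. The parallel time is therefore $O(\log^2n)$. Table 1 summarizes the results.

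*Table 1.* Complexity on labeled directed graphs, for fixed $K$ and a fixed treewidth bound $w\ge3$.

| Test | Aggregation | Complexity |
|---|---|---|
| Message passing (WL) | sum | in $\mathsf{AC}^2$ |
| Message passing (bisimilarity) | max | in $\mathsf{AC}^2$ |
| $K$-Hop and $K$-Path, original or pruned | sum | in $\mathsf{AC}^2$ |
| Pruned 2-Hop | max | P-complete |

The gain is in parallel time. Total work and memory are polynomial, with a degree that grows with $w$ and $K$, and they exceed those of sequential refinement. Algorithm 1 is a combinatorial procedure, and we make no claim about training a network to perform it.

## 6. Conclusion

On graphs of bounded treewidth, the sequential rounds of message passing can be replaced by logarithmically many stages of merging and pruning, and the coloring of every round is recovered exactly. In particular, bisimilarity on these graphs is in NC. The method extends to fixed-range multi-hop frameworks with sum aggregation, while max aggregation can make such frameworks P-complete. We leave open the case of planar graphs, and whether the degree of the work bound can be made independent of the treewidth.

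# Appendix

## A. Related Work

**Depth of refinement.** Krebs & Verbitsky (2015) and Kiefer & McKay (2020) proved linear lower bounds on the number of WL rounds. Gai et al. (2025) did so for spectral invariant GNNs. These results concern particular iterations. The barriers for arbitrary parallel algorithms are the P-completeness of WL equivalence (Grohe, 1999) and of bisimilarity (Balcázar et al., 1992).

**Bisimilarity on restricted graphs.** The closest earlier work is Ganardi et al. (2018). They showed that bisimilarity is in logspace on trees, and in $\mathsf{AC}^1$ when one of the two inputs is a tree. Theorem 4.2 allows both inputs to have cycles and any fixed treewidth.

**Isomorphism on graphs of bounded width.** Higher-dimensional WL decides isomorphism in logarithmically many rounds on bounded treewidth (Grohe & Verbitsky, 2006) and bounded rank-width (Levet et al., 2023). Elberfeld & Schweitzer (2016) gave logspace canonization on bounded treewidth. WL equivalence and bisimilarity are coarser relations. For instance, both identify a hexagon with two triangles.

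**Techniques.** Ordering WL colors canonically is classical (Immerman & Lander, 1990), and recursive comparison underlies the tree algorithm of Lindell (1992). Our merge step adapts the reduction of deterministic automaton equivalence to reachability on pairs of states; see Cho & Huynh (1992). Dynamic programming over balanced decompositions is standard. The new ingredients are the use of entire ordered histories as states, the bound on their number, and the rules for cuts of small rank.

## B. Materials of Proofs

### B.1. Proof of Lemma 3.1

The case $Y=\emptyset$ is trivial. Otherwise, for $y\in Y$ let $\tau(y)$ be the first round in which $y$ and $z$ are not tied, or $L+1$ if there is none. Let $\tau=\max_y\tau(y)$.

If $\tau=L+1$, choose $p$ attaining the maximum. Then $z$ belongs to the class of $p$ in every round.

Suppose $\tau\le L$, and let $y$ attain the maximum. We treat the case $y\prec_L z$; the other case is symmetric. Let $p$ be a $\preceq_L$-largest element of $Y$ below $z$. Since strict inequalities persist, $y\preceq_Lp\preceq_Lz$ implies $y\preceq_tp\preceq_tz$ for every $t$.

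- For $t<\tau$, the nodes $y$ and $z$ are tied, so $z$ belongs to the class of $p$.
- For $t\ge\tau$, the node $z$ forms a class by itself and $p\prec_t z$. No $y'$ satisfies $p\prec_ty'\prec_tz$, since this would persist to round $L$. Hence $z$ immediately follows the class of $p$.

The tag consists of $p$, the number $\tau\in[0,L+1]$, and the side of $p$ on which $z$ lies. There are at most $q$ tags, and the two cases above define $\operatorname{ins}$. ∎

### B.2. Proof of Lemma 3.3

Write $Z=\{z_1,\dots,z_d\}$ and $Y_j=(B\setminus Z)\cup\{z_1,\dots,z_j\}$. For a history obeying the rule, let $\theta_j$ be a tag of its restriction to $Y_j=Y_{j-1}\cup\{z_j\}$. We claim that $(\theta_1,\dots,\theta_d)$ determines the history.

Round 0 is fixed by the labels. Suppose round $t-1$ is determined on $B\cup Z$. A pair in $B\setminus Z$ that is already strictly ordered keeps its order, and the rule decides every other pair there. So round $t$ is determined on $Y_0$. The tags then determine it successively on $Y_1,\dots,Y_d=B\cup Z$.

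The claim follows by induction, and there are at most $q^d$ tuples of tags. ∎

### B.3. Proof of Lemma 3.4

Put $Y_i=B_i\cup Z$. We must find the *value* $c_t(u,v)$ of every *state* $(t,u,v)$ with $u\in Y_1$ and $v\in Y_2$. To each state we assign a *default* in $\{-1,0,1\}$ and an ordered list of *children*.

If $t=0$, the value is known from the labels. If $u\in Z$ or $v\in Z$, it can be read from $H_2$ or $H_1$. Such a state has no children, and its default is its value.

For any other state, let $a=a_{tuv}$ and $b=b_{tuv}$. List in increasing order the classes $C$ of $H_1$ in round $t-1$ with $a(C)\neq0$. Choose representatives $x_1,\dots,x_m$, and let $\alpha_1,\dots,\alpha_m$ be the corresponding values $a(C)$. Define $y_1,\dots,y_{m'}$ and $\beta_1,\dots,\beta_{m'}$ in the same way from $b$ and $H_2$. By the support condition in Definition 3.2, these are exactly the nonzero aggregates of $a$ and $b$ over the classes of $H$.

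Pad both value lists with zeros. Let $i^*$ be the first index with $\alpha_i\ne\beta_i$, or $\infty$ if there is none. The default is $\operatorname{sgn}(\alpha_{i^*}-\beta_{i^*})$, or $0$ if $i^*=\infty$. The children are

$$(t-1,u,v),\quad\text{followed by}\quad(t-1,x_i,y_i)\ \text{ for } i=1,\dots,\min(m,m',i^*).$$

All these data are computable in logspace. Since $H$ obeys the rule, the value of the state is determined as follows.

1. If the child $(t-1,u,v)$ is nonzero, the state has the same value.
2. Suppose instead that the first nonzero child is $(t-1,x_i,y_i)$. For $j<i$, the nodes $x_j,y_j$ are tied and $\alpha_j=\beta_j$. If $x_i\prec_{t-1}y_i$, then $a$ and $b$ first differ on the class of $x_i$, where $b$ has aggregate zero. The value is then $\operatorname{sgn}\alpha_i$. If $y_i\prec_{t-1}x_i$, it is $-\operatorname{sgn}\beta_i$.
3. If all children are zero, the two lists refer to the same classes until their values differ or a list ends. The value is the default.

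In the first two cases the value is nonzero. By induction on $t$, a state is therefore nonzero exactly when it can reach a state with nonzero default along zero or more child links. Directed reachability thus identifies all nonzero states.

To find the sign of a nonzero state, repeatedly move to its first nonzero child, stopping when there is none. This takes at most $L$ steps and ends at a state whose value is its default. Each step comes with an explicit map $\{-1,1\}\to\{-1,1\}$ from the child's value to the parent's. The composition of these maps can be maintained in constant space, so this phase runs in logspace.

The procedure is therefore in $\mathsf{AC}^1$. It is well defined, with the same cost, when no suitable $H$ exists. ∎

### B.4. Proof of Proposition 3.5

We show by induction that $H^*|_B\in\mathcal L(B)$. This is clear at the leaves. At an inner set, take a valid rule and the true histories of the two children. By Lemma 3.1, their true extensions to $B_i\cup Z$ are among those tried. By Lemma 3.4, merging them gives $H^*|_{B\cup Z}$, which survives pruning.

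Hence $H^*\in\mathcal L(V)$. Every member of that list starts with the order of the labels, so only $H^*$ satisfies (3).

Let $\rho$ bound the number of rules at an inner set. By Lemma 3.3, every list has at most $\rho q^k$ members, whichever candidates were generated. In particular, this bound does not grow from level to level. Each history has at most $q^k$ extensions, so an inner set generates at most $\rho(\rho q^k)^2q^{2k}$ candidates.

Extending, pruning and removing duplicates are logspace operations. Each level is thus an $\mathsf{AC}^1$ computation on data bounded by one fixed polynomial. Composing the $O(\log n)$ levels gives $\mathsf{AC}^2$. ∎

### B.5. Proof of Lemma 4.1

Take the decomposition of Fact 2.1, with bags $Z_x$ of size at most $k$. Assign each graph node to the highest bag containing it. Let $W_x$ be the set of nodes assigned to $x$ or to a descendant of $x$.

The set $W_x$ is the disjoint union of the sets $W_y$ of at most two children and at most $k$ singletons from $Z_x$. Join the nonempty parts by at most $k+1$ binary unions, and give each union the boundary $Z_x$. Doing this for every $x$ yields, in logspace, a layout of height $O(\log n)$.

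Consider a union $B_1\cup B_2$ formed at $x$, and let $u\in B_i\setminus Z_x$. Then $u\in W_y\subseteq B_i$ for a child $y$, and all bags containing $u$ lie in the subtree of $y$. A neighbor $u'$ shares one of these bags. If the highest bag of $u'$ is also in that subtree, then $u'\in W_y$. Otherwise $u'\in Z_x$, because the bags containing $u'$ are connected. ∎

### B.6. Proofs of Theorem 4.2 and Corollary 4.3

Use the layout of Lemma 4.1. Give each inner set $B$ the single rule

$$Z=Z_B,\qquad a_{tuv}=M_t(u,\cdot),\qquad b_{tuv}=M_t(v,\cdot).$$

The support conditions follow from Lemma 4.1, and validity is equation (3). Proposition 3.5 proves the theorem.

For item 1 of the corollary, take $M_t=A$ with sum aggregation and at most $n$ rounds. To compare two graphs, count their nodes in each class of their disjoint union.

For item 2, subdivide every labeled arc by a node carrying the arc's label, keeping arc labels distinct from the original node labels. Bisimilarity of the original nodes is unchanged, and the treewidth is at most $\max(w,2)$. Apply the theorem with max aggregation.

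For item 3, probabilistic bisimilarity is the stable relation of (1) for the transition matrix with sum aggregation. Multiplying that matrix by the product of its denominators changes no partition. This product is computable in logspace (Hesse et al., 2002). ∎

### B.7. Proof of Theorem 4.4

Fix an inner set $B=B_1\cup B_2$. By Proposition 3.5, it suffices to list in logspace polynomially many rules with $|Z|\le r$, one of which is valid. We first construct a valid rule using $H^*$, and then show that it has a short description.

**Steps.** For a pair $\pi=(u,v)\in B^2$, put

$$D^\pi_t=M_t(u,\cdot)-M_t(v,\cdot),\qquad e(\pi)=e_B(u)-e_B(v).$$

A *step* is a pair $(t,C)$, where $t\in[L]$ and $C$ is a class of $H^*$ in round $t-1$. Order the steps by $t$ and then by $\preceq_{t-1}$. Let $s(\pi)$ be the first step with $D^\pi_t(C)\neq0$, or $\infty$ if there is none.

If $u$ and $v$ are tied in round $t-1$, then $s(\pi)$ does not occur before round $t$. In that case $c_t(u,v)=\operatorname{sgn}D_t^\pi(C)$ if $s(\pi)=(t,C)$ for some $C$, and $c_t(u,v)=0$ otherwise.

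**A greedy basis.** Scan the pairs in non-increasing order of $s(\pi)$. Keep a pair whenever its row $e(\pi)$ lies outside the span of those already kept. This gives $\pi_1,\dots,\pi_d$ with $d\le r$. Every pair has a unique expansion

$$e(\pi)=\sum_{j=1}^d\lambda_j^\pi\,e(\pi_j),\qquad\text{and}\qquad \lambda^\pi_j\neq0\ \Longrightarrow\ s(\pi_j)\ge s(\pi). \tag{4}$$

If $s(\pi_j)=(t_j,C_j)$, choose $z_j\in C_j$ and put $\delta_j=D_{t_j}^{\pi_j}(C_j)$. If $s(\pi_j)=\infty$, put $\delta_j=0$ and choose $t_j,z_j$ arbitrarily. Let $Z=\{z_1,\dots,z_d\}$.

Define $F^j_t=D_t^{\pi_j}$ for $t\neq t_j$, and $F^j_{t_j}=D_{t_j}^{\pi_j}-\delta_j\mathbf 1_{z_j}$, where $\mathbf 1_z$ is the indicator of $z$. Then

$$F^j_t(C)=0\quad\text{for every step }(t,C)\le s(\pi_j). \tag{5}$$

**The rule.** Put

$$R_t^\pi=D_t^\pi-\sum_{j=1}^d\lambda_j^\pi F_t^j .$$

By the expansion in (4), this rational vector vanishes outside $B\cup Z$. By (5) and the implication in (4), we have $R_t^\pi(C)=D_t^\pi(C)$ at every step up to and including $s(\pi)$. Consequently

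$$c_t(u,v)=\operatorname{lex}_{\preceq_{t-1}}(R^\pi_t,0)$$

whenever $u$ and $v$ are tied in round $t-1$.

Multiply $R^\pi_t$ by a positive integer to clear denominators. Let $a_{tuv}$ agree with it on $B_1\cup Z$ and vanish elsewhere, and let $b_{tuv}=a_{tuv}-R_t^\pi$. Then $b_{tuv}$ is supported on $B_2$, and $\operatorname{lex}(a_{tuv},b_{tuv})=\operatorname{lex}(R_t^\pi,0)$. This is a valid rule.

**Enumeration.** The rule is determined by the input and the tuple $(\pi_j,t_j,z_j,\delta_j)_{j\le d}$. Since $|\delta_j|\le2n^{\gamma+1}$ and $d\le r$, there are polynomially many tuples. We list the rule of every tuple for which the rows $e(\pi_j)$ form a basis of the span of all the rows $e(\pi)$. Each listed rule meets the support conditions. Checking the basis and finding the coefficients require only determinants of order at most $r+1$, so the list is computable in logspace. ∎

### B.8. Proof of Theorem 4.5

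The matrices in question have polynomially bounded entries and, for fixed $K$, are computable in logspace. By Theorem 4.4, it suffices to find layouts of logarithmic height and bounded cut-rank.

**Item 1.** Take the layout of Lemma 4.1 and an inner set $B$ with $Z=Z_B$. No arc joins $I=B\setminus Z$ and $X=V\setminus(B\cup Z)$ in either direction. The rows indexed by $B\cap Z$ contribute at most $k$ to the rank. It remains to consider rows $u\in I$ and columns $x\notin B$.

*Hops.* Every path from $u$ to $x$ meets $Z$, so

$$\operatorname{dist}(u,x)=\min_{z\in Z}\big(\operatorname{dist}(u,z)+\operatorname{dist}(z,x)\big).$$

The entries $O_j(u,x)$ with $j\le K$ therefore depend on $u$ only through the numbers $\min(\operatorname{dist}(u,z),K+1)$ for $z\in Z$. There are at most $(K+1)^k$ distinct rows.

*Paths and walks.* The *pattern* of a path or walk records, at each position, whether the node is in $I$, is in $X$, or is a specified member of $Z$. At most $(k+2)^{K+1}$ patterns start in $I$ and have at most $K$ steps.

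In a realizable pattern, positions in $I$ and in $X$ are never consecutive. They are also filled from disjoint sets. The two kinds of positions can therefore be filled independently, for simple paths as well as for walks. So the number of paths, or of walks, from $u$ to $x$ with pattern $\omega$ has the form $f_\omega(u)g_\omega(x)$. All columns, for all rounds, lie in the span of the vectors $f_\omega$.

**Item 2.** A rank decomposition of width at most $w$ is a tree of maximum degree three with leaf set $V$. Each tree edge splits $V$ into two parts whose adjacency block has rank at most $w$ over $\mathbb F_2$. Such a block has at most $2^w$ distinct rows, so its rational rank is at most $2^w$.

Apply Lemma 4.1 to this tree itself. Intersect the resulting sets with $V$, and remove empty and repeated sets. This gives a layout of $V$ of height $O(\log n)$.

Before the intersection, every tree edge leaving an inner set has an end in that set's boundary, so there are at most $3k$ such edges. Deleting them divides $V$ into at most $3k+1$ parts, and the corresponding layout set is a union of parts. Any two parts are separated by a tree edge, so their adjacency block has rank at most $2^w$. The cut-rank is therefore at most $(3k+1)^22^w$. ∎

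### B.9. Proof of Theorem 4.6

Running the test until it is stable takes polynomial time. For hardness, we reduce from the evaluation of monotone circuits of fan-in two, which is P-complete (Goldschlager, 1977).

Number the gates by positive integers. Describe the circuit by *clauses*, each with a head gate and a set of premise gates:

- A true input heads one clause with no premises, and a false input heads no clause.
- An AND gate heads one clause whose premises are its inputs.
- An OR gate heads one clause for each input, with that input as its only premise.

A gate is true exactly when it heads a clause whose premises are all true. Add one more clause, with a new head and the output gate as its only premise.

We first build an auxiliary graph $D$. It has a node $T$ with label 0 and, for each clause $c$, a node $m_c$ labeled by the head of $c$. For each premise $g$ of $c$, it has a *reader* $r_{c,g}$ with label 0 and a *probe* $p_{c,g}$ with label $g$. The arcs are as follows.

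| Node | Successors |
|---|---|
| $T$ | all clause nodes |
| $r_{c,g}$ | all clause nodes, and $p_{c,g}$ |
| $p_{c,g}$ | $T$ |
| $m_c$ | $T$, and the readers of $c$ |

Write $\sim$ for bisimilarity in $D$. Two nodes are bisimilar exactly when they have the same label and their successors meet the same classes of $\sim$. This gives two equivalences:

- $r_{c,g}\sim T$ if and only if $p_{c,g}\sim m_{c'}$ for some clause $c'$.
- $p_{c,g}\sim m_{c'}$ if and only if $c'$ has head $g$ and every reader of $c'$ is bisimilar to $T$.

By induction along the circuit, $r_{c,g}\sim T$ exactly when gate $g$ is true.

Now construct $G$ from $D$. Replace the arcs into the clause nodes by one hub $h$, with arcs from $T$ and all readers to $h$, and from $h$ to all clause nodes. Subdivide every other arc once. Give all new nodes the label $-1$. Deleting $T$ and $h$ leaves a forest, so $G$ has treewidth at most three.

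For each node of $D$, the nodes at distance one in $G$ form a nonempty set with the single label $-1$. The nodes at distance two are exactly its successors in $D$. On the nodes of $D$, the pruned 2-Hop test with max aggregation therefore coincides, round by round, with max message passing in $D$.

Hence the test separates $T$ from the reader of the added clause exactly when the circuit's output is false. The construction takes logarithmic space, and P is closed under complement. ∎
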